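# A Dimension-Free Analysis of Connectivity for Nearest-Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based learning methods need the $k$-nearest-neighbor graph of a single cluster to be connected. The customary choice $k\approx\log n$ rests on limit theorems in fixed dimension, while the known finite-sample guarantees ask for exponentially many neighbors in the dimension $d$. We prove that for every log-concave density, in every dimension, $k=O(\ln(n/\delta))$ neighbors connect $n$ samples with probability at least $1-\delta$. The constant is absolute, and there is no condition on the covariance or on the relation between $n$ and $d$. The result extends to heavy-tailed laws such as the multivariate Cauchy distribution. For densities within a factor $\kappa$ of these models, we determine the worst-case number of neighbors up to absolute constants: it is $\Theta(\kappa\ln(n/\delta))$ in each dimension, whenever this quantity is at most $\sqrt n$. The main tool is a dimension-free lower bound on the mass of points whose neighborhoods cross an arbitrary cut.

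## 1 Introduction

Spectral clustering, manifold embedding and label propagation commonly begin by joining each data point to its $k$ nearest neighbors. All three depend on the connectivity of the resulting graph $G_k$. An extra component adds a zero eigenvalue to the Laplacian, makes some graph distances infinite, and may leave points with no path to a label.

Cluster identification gives a concrete example (Brito et al., 1997; Maier et al., 2009). Here the components of $G_k$ are reported as the clusters. Increasing $k$ can only add edges between different clusters, so one wants the smallest $k$ for which a sample from one cluster satisfies
$$
P(G_k\text{ is connected})\ge 1-\delta .
$$

How large must this $k$ be, as a function of the sample size $n$ and the dimension $d$? The tutorial of von Luxburg (2007) suggests the order $\log n$, but points out that the supporting results are asymptotic and do not say how to choose $k$ on a finite sample. The finite-sample condition of Maier et al. (2009) multiplies the logarithm by a factor of order $4^d$ and by the ratio of the largest to the smallest density in the cluster. It is vacuous once $d$ exceeds a constant multiple of $\log n$.

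The exponential factor comes from a covering argument. One divides the support into cells much narrower than a neighborhood and asks for a sample point in each. But shrinking a ball by a constant factor shrinks its volume exponentially. For Gaussian data with $n$ polynomial in $d$, even the nearest neighbor of a typical point is almost as far away as any other point, so no fine cover is occupied.

Our aim is to answer the question for the standard nonparametric model of one cluster, a log-concave density, and for its heavy-tailed and perturbed versions. We show that the worst-case order of $k$ does not depend on the dimension. Specifically:

- We prove that $k\ge 2800\,\kappa\ln(3n/\delta)$ suffices for every density within a factor $\kappa$ of a log-concave or, more generally, admissible function (Section 3.1). With a larger constant, the graph also survives the deletion of any $\Omega(k/\kappa)$ vertices.
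- We prove a matching lower bound of order $\kappa\ln(n/\delta)$ in every dimension.
- We derive a dimension-free choice of $k$ for cluster identification, and show that neither unimodality nor uniformity on a connected set can replace our shape assumption.

Section 2 reviews earlier work. Section 3 gives the setting and the theorems, and Section 4 gives the application and the counterexamples. Sections 5 and 6 discuss impact and remaining questions. The appendices contain the proofs of the theorems.

## 2 Related Work

Brito et al. (1997) proved connectivity for $k\ge c\log n$ when the density is bounded above and below on a regular connected support, with $c$ depending on the distribution. Maier et al. (2009) gave the finite-sample version described above. Both papers treat nonconvex supports and the mutual neighbor graph, which we do not (see Section 4.2). For uniform points in a square, the threshold has order $\log n$ (Xue and Kumar, 2004) and lies between $0.3043\ln n$ and $0.5139\ln n$ (Balister et al., 2005). On smooth domains, the strong law of Penrose (1999) yields constants free of $d$, but only as $n\to\infty$ with the distribution fixed. Chaudhuri et al. (2014) use $k$ of order $d\log n$ times a density ratio, after stretching each neighborhood by $\sqrt2$, which multiplies its volume by $2^{d/2}$. Hu (2026) proves connectivity laws that are uniform in the dimension for fixed-radius graphs of uniform points on a sphere. We know of no earlier bound for $G_k$ that is uniform over dimensions and log-concave laws.

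Our proof uses several established ideas. Combining the overlap of nearby balls with isoperimetry is the scheme of Lovász and Simonovits (1993) for the ball walk. Lemma 2 is a variant of the chord-length bound of Kannan et al. (1995) and the thin-shell bound of Bobkov (2007). Merging components in rounds goes back to Borůvka's algorithm and was used for vertex sampling by Censor-Hillel et al. (2014). The new steps are Lemma 1, which shows that neighborhoods of fixed mass are stable at exactly the length scale of Lemma 2, and Lemma 3, in which that scale cancels.

## 3 Preliminaries and Main Results

### 3.1 Mathematical Foundations and Core Assumptions

Let $X_1,\dots,X_n$ be independent samples from a distribution $\mu$ with a density on $\mathbb R^d$. For $1\le k<n$, the graph $G_k$ joins $X_i$ and $X_j$ if either is among the $k$ Euclidean nearest neighbors of the other. A point is not its own neighbor. Ties have probability zero.

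Call $f:\mathbb R^d\to[0,\infty)$ **admissible** if $0<\int f<\infty$ and the function
$$
f^{-1/(d+1)}:\mathbb R^d\to(0,\infty]
$$
is convex. These are the densities of the $(-1)$-concave measures of Borell (1975). Every log-concave density is admissible, because the exponential of a convex function is convex. This covers all nondegenerate Gaussians and the uniform distributions on all convex bodies. Multivariate Student densities with at least one degree of freedom are also admissible.

For $\kappa\ge1$, let $\mathcal P_d(\kappa)$ be the set of distributions whose density $g$ satisfies
$$
f\le g\le\kappa f\quad\text{for some admissible } f. \tag{1}
$$
For example, a density on a convex body belongs to $\mathcal P_d(\kappa)$ if its values vary by a factor of at most $\kappa$. The class is invariant under invertible affine maps, so our results also hold for every fixed Mahalanobis distance.

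The quantity we determine is
$$
k^*(n,d,\kappa,\delta)=\min\Big\{k:\ \sup_{\mu\in\mathcal P_d(\kappa)}P(G_k\text{ is disconnected})\le\delta\Big\}.
$$

### 3.2 Main Theorems and Corollaries

**Theorem 1 (Connectivity without dimension dependence).** *Let $d\ge1$, $\kappa\ge1$, $\mu\in\mathcal P_d(\kappa)$ and $1\le k<n$.*

*(a) The graph $G_k$ is connected with probability at least*
$$
1-3n\exp\Big(-\frac{k}{2800\,\kappa}\Big).
$$

*(b) With probability at least $1-9n\exp(-k/(10^4\kappa))$, it remains connected after the deletion of any set of at most $k/(10^4\kappa)$ vertices.*

**Theorem 2 (Matching lower bound).** *Let $d\ge1$, $\kappa\ge1$, $k\ge1$ and $0<\delta\le1/4$. Suppose that*
$$
640\,k\le\kappa\ln(n/\delta)\le\sqrt n .
$$
*Then there is a $\mu\in\mathcal P_d(\kappa)$, supported on a box, for which $G_k$ is disconnected with probability greater than $\delta$. If $\kappa=1$, this $\mu$ is uniform.*

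Together the theorems give the order of $k^*$.

**Corollary 3 (Optimal number of neighbors).** *If $\delta\le1/4$ and $\kappa\ln(n/\delta)\le\sqrt n$, then for every $d\ge1$,*
$$
\frac{\kappa}{640}\ln\frac n\delta\ <\ k^*(n,d,\kappa,\delta)\ \le\ \Big\lceil2800\,\kappa\ln\frac{3n}\delta\Big\rceil .
$$
*For $\kappa=1$, the same bounds hold when the supremum is restricted to log-concave distributions.*

The proof of Theorem 1 works with cuts. Around each point $x$ we place a spherical shell of fixed mass, and we let $\ell(x)^2$ be the difference of its squared radii. A neighborhood still contains most of this shell when its center moves a distance of order $\ell(x)$. Also, every line meets the shell in length at most $2\ell(x)$, which gives an isoperimetric inequality at the same scale.

Given a cut, we choose a shell with nearly minimal $\ell$ among those that the cut bisects. The first property makes the region of crossing neighborhoods at least a constant times $\ell$ wide. The second turns this width into mass at a rate of order $1/\ell$. The length cancels, and with it all dependence on the dimension and the covariance. Fresh samples then merge a constant fraction of the components in each round.

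## 4 Case Studies

### 4.1 Application to Cluster Identification

Consider a finite mixture with arbitrary weights whose components belong to $\mathcal P_d(\kappa)$. A *cluster* is a nonempty set consisting of all sample points drawn from one mixture component. Exact recovery from the components of $G_k$ requires that no edge join two clusters. For logarithmic $k$, this necessary condition is also sufficient.

**Corollary 4 (A dimension-free choice of $k$).** *Let $k_0=\lceil2800\,\kappa\ln(3n/\delta)\rceil<n$. With probability at least $1-\delta$, the following holds for all $k_0\le k<n$. If no edge of $G_k$ joins two clusters, then the components of $G_k$, and those of $G_{k_0}$, are exactly the clusters.*

*Proof.* Condition on the mixture labels, and let $n_j$ be the cluster sizes. Apply Theorem 1(a) separately to each cluster with $n_j>k_0$. All of their own $k_0$-neighbor graphs are connected, except with probability at most $\sum_j3n_je^{-k_0/(2800\kappa)}\le\delta$.

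If no edge of $G_k$ joins two clusters, the same is true of its subgraph $G_{k_0}$. Each cluster then has more than $k_0$ points, and $G_{k_0}$ is the disjoint union of their own $k_0$-neighbor graphs. ∎

Thus, outside an event of probability $\delta$, no choice above $k_0$ recovers the clusters unless $k_0$ already does.

### 4.2 The Role of the Assumptions

Suppose that the sample lies in two sets whose distance exceeds both of their diameters, and that each set receives more than $k$ points. Then $G_k$ is disconnected. The first two examples combine this observation with Hoeffding's inequality.

**Unimodality is not enough.** Let $K$ be the cone with apex $0$ whose base is the unit $(d-1)$-ball centered at $10e_1$ and orthogonal to $e_1$. Let $\mu$ be the equal mixture of the uniform laws on $K$ and $K/10$. All superlevel sets of its density are convex. A uniform point of $K$ has first coordinate below $9$ with probability $0.9^d$. Using the sets $K/10$ and $K\cap\{x_1\ge9\}$, we see that $G_k$ is disconnected for all $k\le n/3$ with probability at least $1-n\,0.9^d-2e^{-n/18}$.

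**Uniformity on a connected set is not enough.** Join the unit balls centered at $\pm3e_1$ by a cylinder of radius $1/2$ and length $6$, and take the uniform law on the union. The cylinder has probability at most $6\sqrt d\,2^{-d}$. Hence $G_k$ is disconnected for all $k\le n/3$ with probability at least $1-6n\sqrt d\,2^{-d}-2e^{-n/18}$.

In both examples $n$, and therefore the required $k$, can be exponential in $d$.

**The mutual graph behaves differently.** The mutual graph keeps an edge only if each endpoint selects the other. For the admissible density $x^{-2}$ on $[1,\infty)$, the largest sample point exceeds twice the second largest with probability $1/2$. It is then the farthest point from every other point, and is isolated in the mutual graph for all $k\le n-2$.

## 5 Broader Impact

The results support the use of sparse similarity graphs on high-dimensional data. They also give a disconnected graph a statistical meaning: above the stated $k$, it is evidence at level $\delta$ against the whole class $\mathcal P_d(\kappa)$. Section 4.2 shows that it need not be evidence of several modes, so components should not automatically be read as separate populations.

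## 6 Conclusion and Future Work

We have shown that $\Theta(\kappa\ln(n/\delta))$ neighbors are necessary and sufficient in the worst case over $\mathcal P_d(\kappa)$, with constants independent of $d$. In particular, the logarithmic rule holds for all log-concave densities at finite sample sizes.

Our constants are not optimized and are too large to serve as practical settings. It remains to find the best constant, and to decide whether nearly one-dimensional distributions are the worst case. The proof uses Euclidean geometry, so the question for other norms also remains open.

## References

- P. Balister, B. Bollobás, A. Sarkar and M. Walters. Connectivity of random $k$-nearest-neighbour graphs. *Advances in Applied Probability*, 2005.
- S. G. Bobkov. On isoperimetric constants for log-concave probability distributions. *Geometric Aspects of Functional Analysis*, 2007.
- C. Borell. Convex set functions in $d$-space. *Periodica Mathematica Hungarica*, 1975.
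- M. R. Brito, E. L. Chávez, A. J. Quiroz and J. E. Yukich. Connectivity of the mutual $k$-nearest-neighbor graph in clustering and outlier detection. *Statistics & Probability Letters*, 1997.
- K. Censor-Hillel, M. Ghaffari and F. Kuhn. A new perspective on vertex connectivity. *SODA*, 2014.
- K. Chaudhuri, S. Dasgupta, S. Kpotufe and U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. arXiv:1406.1546, 2014.
- K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.
- W. Hu. Dimension-uniform connectivity laws and hitting times for spherical random geometric graphs. arXiv:2611.30377, 2026.
- R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 1995.
- L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.
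- Y. Lyu. A variance-based analysis of sample complexity for grid coverage. arXiv:2511.17784, 2025.
- M. Maier, M. Hein and U. von Luxburg. Optimal construction of $k$-nearest-neighbor graphs for identifying noisy clusters. *Theoretical Computer Science*, 2009.
- M. D. Penrose. A strong law for the longest edge of the minimal spanning tree. *Annals of Probability*, 1999.
- U. von Luxburg. A tutorial on spectral clustering. *Statistics and Computing*, 2007.
- F. Xue and P. R. Kumar. The number of neighbors needed for connectivity of wireless networks. *Wireless Networks*, 2004.

## A Appendix: Proof of Theorem 1

### A.1 Notation and Cited Results

Take $f$ from (1), and let $\nu$ be the finite measure with density $f$. Then
$$
\nu\le\mu\le\kappa\nu,\qquad 1/\kappa\le\nu(\mathbb R^d)\le1 .
$$
The interior $\Omega$ of the convex set $\{f>0\}$ carries all of $\nu$, and $f$ is continuous on $\Omega$. Besides standard binomial tail bounds, we use two published results.

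**Fact 1 (Borell, 1975).** *Let $\nu$ have an admissible density. If $E_1,\dots,E_j$ are compact convex sets of positive measure and $w_1,\dots,w_j>0$ sum to one, then their Minkowski combination satisfies*
$$
\frac1{\nu(w_1E_1+\dots+w_jE_j)}\le\sum_{i=1}^j\frac{w_i}{\nu(E_i)} .
$$

The usual statement has $j=2$, and the general one follows by induction.

**Fact 2 (Localization lemma; Lovász and Simonovits, 1993; Kannan et al., 1995).** *Let $h_0,h_1$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. There are points $a,b\in\mathbb R^d$ and an affine function $\omega:[0,1]\to[0,\infty)$ such that*
$$
\int_0^1\omega(t)^{d-1}\,h_i((1-t)a+tb)\,dt>0\qquad(i=0,1).
$$

Write $B(x,r)$ for the closed ball. For $0<p<\nu(\mathbb R^d)$, define $r_p(x)$ by $\nu(B(x,r_p(x)))=p$. This radius exists because spheres are null. It is unique because $\Omega$ is open and connected, and it is $1$-Lipschitz in $x$ by the triangle inequality.

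Fix $q>0$ with $4q<\nu(\mathbb R^d)$. For $x\in\mathbb R^d$, set
$$
B_x=B(x,r_{4q}(x)),\qquad
\Sigma_x=\{z:r_q(x)<|z-x|<r_{2q}(x)\},\qquad
\ell(x)=\sqrt{r_{2q}(x)^2-r_q(x)^2}.
$$
Thus $\Sigma_x\subset B_x$, $\nu(\Sigma_x)=q$ and $\nu(B_x)=4q$. For any Borel set $U$, both $\nu(B_x\cap U)$ and $\nu(\Sigma_x\cap U)$ are continuous in $x$, by dominated convergence.

Along a line, $|z-x|^2$ equals a constant plus $\tau^2$, where $\tau$ is a suitable arclength parameter. The line therefore meets $\Sigma_x$ in a set of the form $\{\tau:\alpha-\ell(x)^2<\tau^2<\alpha\}$. By subadditivity of the square root,
$$
\text{every line meets }\Sigma_x\text{ in length at most }2\ell(x). \tag{2}
$$

We also need the qualitative bound
$$
\inf_{x\in\mathbb R^d}\ell(x)>0. \tag{3}
$$
To prove it, choose a cube $Q$, of side $R$ say, with $\nu(Q^c)\le q/2$. Then $\nu(\Sigma_x\cap Q)\ge q/2$ for all $x$. By absolute continuity, the volume of $\Sigma_x\cap Q$ is bounded away from zero uniformly in $x$. By (2) and Fubini's theorem, this volume is at most $2\ell(x)R^{d-1}$.

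### A.2 Stability of Neighborhoods

**Lemma 1.** *If $|y-x|\le\ell(x)/14$, then $\nu(\Sigma_x\setminus B_y)\le q/4$.*

*Proof.* The case $y=x$ is trivial. Otherwise translate so that $x=0$, and write $y=tu$ with $|u|=1$ and $t>0$. Abbreviate $r=r_{2q}(x)$, $\ell=\ell(x)$ and $\Sigma=\Sigma_x$. Since hyperplanes are null, there is an $a\in\mathbb R$ with
$$
\nu(\Sigma\cap\{z:\langle z,u\rangle\le a\})=q/4 .
$$
For $s\in\mathbb R$, define
$$
E_s=\{z:|z|^2-2s(\langle z,u\rangle-a)\le r^2\}
=\{z:|z-su|^2\le r^2-2sa+s^2\}.
$$
The first description shows that
$$
E_t\supseteq\Sigma\cap\{\langle z,u\rangle\ge a\},\qquad
E_{-27t}\supseteq\Sigma\cap\{\langle z,u\rangle\le a\}. \tag{4}
$$
In particular, both sets are balls of positive measure, and $\nu(E_{-27t})\ge q/4$.

Let $I=B(0,r_q(x))$, which has measure $q$ and squared radius $r^2-\ell^2$. The set
$$
E=\tfrac{27}{32}E_t+\tfrac1{32}E_{-27t}+\tfrac18I
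$$
is a ball centered at $0$, and its radius is the weighted mean of the three radii. By Jensen's inequality, its squared radius is at most
$$
\tfrac{27}{32}(r^2-2ta+t^2)+\tfrac1{32}(r^2+54ta+729t^2)+\tfrac18(r^2-\ell^2)
=r^2+\frac{189t^2-\ell^2}{8}\le r^2 .
$$
Hence $\nu(E)\le2q$. Fact 1 now gives
$$
\frac1{2q}\le\frac1{\nu(E)}\le\frac{27}{32\,\nu(E_t)}+\frac1{8q}+\frac1{8q},
$$
so $\nu(E_t)\le27q/8<4q$. The balls $E_t$ and $B_y$ have the same center, and therefore $E_t\subseteq B_y$. The first inclusion in (4) finishes the proof. ∎

### A.3 Isoperimetry in a Shell

**Lemma 2.** *Let $A_0,A_1$ be open sets at distance at least $\Delta>0$, and let $\Gamma=\mathbb R^d\setminus(A_0\cup A_1)$. For every $x$,*
$$
\nu(\Gamma)\ge\frac{\Delta}{2\ell(x)}\min_{i=0,1}\nu(A_i\cap\Sigma_x).
$$

*Proof.* Write $\ell=\ell(x)$, $\Sigma=\Sigma_x$ and $\lambda=\Delta/(2\ell)$, and suppose the claim fails. The set $\Omega$ is an increasing union of compact convex sets. We can therefore choose a compact convex $K\subset\Omega$ such that both functions
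$$
h_i=f\cdot\big(\lambda\mathbf 1_{A_i\cap\Sigma\cap\operatorname{int}K}-\mathbf 1_{\Gamma\cap K}\big),\qquad i=0,1,
$$
have positive integrals. They are lower semicontinuous, because the first indicated set is open, the second is compact, and $f$ is continuous on $\Omega$.

Apply Fact 2. The resulting segment meets both $A_0\cap K$ and $A_1\cap K$, so its intersection $J$ with $K$ is a nondegenerate segment. Regard $\omega$ as a function on $J$ and put $\varphi=\omega^{d-1}f$. With integrals taken in arclength,
$$
\lambda m_i>\int_{J\cap\Gamma}\varphi,\qquad\text{where } m_i=\int_{J\cap A_i\cap\Sigma}\varphi\quad(i=0,1). \tag{5}
$$

The superlevel sets of $\varphi$ are intervals. Indeed, for $c>0$ the inequality $\varphi\ge c$ is equivalent to
$$
\omega^{(d-1)/(d+1)}-c^{1/(d+1)}f^{-1/(d+1)}\ge0,
$$
and the left side is concave on $J$.

By (2), there are points $z_i\in J\cap A_i$ with $\varphi(z_i)\ge m_i/(2\ell)$. Consequently $\varphi\ge\min(m_0,m_1)/(2\ell)$ on all of $[z_0,z_1]$.

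Along this segment, the $1$-Lipschitz function $\operatorname{dist}(\cdot,A_0)$ goes from $0$ to at least $\Delta$. The points where it lies in $(0,\Delta)$ have total length at least $\Delta$, and they all belong to $\Gamma$. Thus $\int_{J\cap\Gamma}\varphi\ge\lambda\min(m_0,m_1)$, contradicting (5). ∎

### A.4 Every Cut Has Many Crossing Neighborhoods

For a Borel set $U$, define its set of *crossing points* by
$$
T(U)=\{y\in U:\nu(B_y\setminus U)\ge q/4\}\ \cup\ \{y\notin U:\nu(B_y\cap U)\ge q/4\}.
$$

**Lemma 3.** *For every Borel set $U$,*
$$
\nu(T(U))\ge\min\{\nu(U),\ \nu(U^c),\ q/30\}.
$$

*Proof.* Write $T=T(U)$, and consider the disjoint open sets
$$
A_0=\{y:\nu(B_y\cap U)<q/4\},\qquad A_1=\{y:\nu(B_y\setminus U)<q/4\}.
$$
We have
$$
T=(U\setminus A_1)\cup(U^c\setminus A_0). \tag{6}
$$
If $A_1$ is empty, then $U\subseteq T$. If $A_0$ is empty, then $U^c\subseteq T$. So assume both are nonempty. By (6), the set $\Gamma=\mathbb R^d\setminus(A_0\cup A_1)$ is contained in $T$.

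The continuous function $\psi(x)=\nu(\Sigma_x\cap U)$ is below $q/4$ on $A_0$ and above $3q/4$ on $A_1$. Every segment from $A_0$ to $A_1$ therefore meets
$$
D=\{x:\psi(x)=q/2\}.
$$
Let $\ell_*=\inf_{x\in D}\ell(x)$, which is positive by (3).

Suppose $x\in D$ and $|y-x|\le\ell(x)/14$. By Lemma 1, both $\nu(B_y\cap U)$ and $\nu(B_y\setminus U)$ are at least $q/2-q/4$. Hence $y\in\Gamma$. Each segment from $A_0$ to $A_1$ thus contains a point farther than $\ell_*/14$ from both endpoints, which gives
$$
\operatorname{dist}(A_0,A_1)\ge\ell_*/7 .
$$

For $x\in D$, equation (6) gives $\nu(A_i\cap\Sigma_x)\ge q/2-\nu(T)$ for $i=0,1$. Lemma 2 yields
$$
\nu(T)\ge\nu(\Gamma)\ge\frac{\ell_*}{14\,\ell(x)}\Big(\frac q2-\nu(T)\Big).
$$
Choose $x\in D$ with $\ell(x)$ tending to $\ell_*$. In the limit, $14\,\nu(T)\ge q/2-\nu(T)$, that is, $\nu(T)\ge q/30$. ∎

### A.5 Counting the Remaining Components

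For a finite sample, let $H$ be the graph joining distinct points $y,z$ whenever $z\in B_y$ or $y\in B_z$. Unlike in $G_k$, the presence of an edge depends only on its endpoints.

**Lemma 4.** *For $m\ge1$ independent samples from $\mu$, the graph $H$ is disconnected with probability at most $2m\,e^{-mq/350}$.*

*Proof.* Call the first $\lceil m/2\rceil$ points *landmarks*. They are almost surely distinct. For $z\in\mathbb R^d$, let $\pi(z)$ be its nearest landmark, with ties broken by index.

Let $\mathcal E$ be the event that $B_y$ contains a landmark for every other sample point $y$. Since $\mu(B_y)\ge4q$,
$$
P(\mathcal E^c)\le m(1-4q)^{m/2}\le m\,e^{-2mq}. \tag{7}
$$
On $\mathcal E$, every sample point $y$ is equal or adjacent to $\pi(y)$ in $H$.

*The merging process.* Divide the non-landmarks, by index, into as many complete rounds as possible. Each round has a first batch of $\lceil30/q\rceil$ points and a second batch of $\lceil4/q\rceil$ points. Since $q<1/4$, a round uses at most $35/q$ points. The number of rounds is therefore
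$$
R\ge\frac{(m-1)q}{70}-1\ge\frac{mq}{70}-2 .
$$

We maintain a partition of the landmarks, starting from singletons. In each round, consider every $y$ that is a landmark or belongs to the first batch, and every $z$ in the second batch. If $z\in B_y$, merge the classes of $\pi(y)$ and $\pi(z)$.

This process is defined whether or not $\mathcal E$ holds. On $\mathcal E$, each merge is realized by the walk $\pi(y),y,z,\pi(z)$ in $H$. So $H$ is connected if $\mathcal E$ holds and only one class remains.

*One round.* Let $N_t$ be the number of classes after $t$ rounds. Condition on the landmarks and those rounds, and suppose $N_t\ge2$. Fix a class $C$ and put $U=\pi^{-1}(C)$. The points of the next round are independent of $U$.

We claim that, with probability at least $1-e^{-1}$, some landmark or first-batch point lies in $T(U)$. This is certain if a landmark lies there. Otherwise each of $U$ and $U^c$ contains a landmark outside $T(U)$, so each has $\nu$-measure greater than $4q-q/4$. Lemma 3 then gives $\mu(T(U))\ge q/30$, and the first batch hits $T(U)$ with probability at least $1-e^{-1}$.

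Choose the first such point $y$. The part of $B_y$ on the opposite side of the cut from $y$ has $\mu$-measure at least $q/4$. The second batch contains a point $z$ in this part with conditional probability at least $1-e^{-1}$. Exactly one of $\pi(y),\pi(z)$ then lies in $C$. Hence $C$ merges with another class with probability at least $(1-e^{-1})^2>0.39$.

The number of classes falls by at least half the number that take part in a merge. By linearity of expectation,
$$
E[N_{t+1}-1\mid\text{past}]\le0.805\,N_t-1\le e^{-1/5}(N_t-1).
$$
The inequality between the outer terms also holds when $N_t=1$. Since $N_0-1\le m/2$, Markov's inequality gives
$$
P(N_R>1)\le\frac m2\,e^{-R/5}\le m\,e^{-mq/350}.
$$
Adding (7) proves the lemma. ∎

### A.6 Completing the Proof

Set $q=k/(8\kappa n)$. Then $4q<1/\kappa\le\nu(\mathbb R^d)$, as required, and $\mu(B_x)\le k/(2n)$ for every $x$.

Given $X_i$, the number $S_i$ of other sample points in $B_{X_i}$ is binomial with mean at most $k/2$. Therefore
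$$
P(S_i\ge k)\le2^{-k}E[2^{S_i}]\le2^{-k}e^{k/2}\le e^{-k/6}.
$$
If $S_i<k$, all those points are among the $k$ nearest neighbors of $X_i$. It follows that
$$
P(H\not\subseteq G_k)\le n\,e^{-k/6}. \tag{8}
$$
Part (a) follows from (8) and Lemma 4, since $nq/350=k/(2800\kappa)$.

For part (b) we subsample, in the manner of Clarkson and Shor (1989). Put $j=\lfloor k/(10^4\kappa)\rfloor$. Let $\mathcal F$ be the event that deleting some set of at most $j$ vertices disconnects $H$. Independently of the data, retain each index with probability $1/2$, and let $V$ be the retained set.

On $\mathcal F$, fix such a deletion set and two vertices that it separates. With probability at least $2^{-j-2}$, the set $V$ avoids the deletion set and contains both vertices. The induced graph $H[V]$ is then disconnected.

On the other hand, given $V$, the graph $H[V]$ is the graph of Lemma 4 on $|V|$ independent samples, with the same $q$. Regarding the empty graph as connected, we obtain
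$$
2^{-j-2}P(\mathcal F)\le2n\,E\big[e^{-|V|q/350}\big]
=2n\Big(\frac{1+e^{-q/350}}2\Big)^n\le2n\,e^{-nq/701}.
$$
The last step uses $(1+e^{-s})/2\le e^{-s/2+s^2/8}$ and $q<1/4$. Hence
$$
P(\mathcal F)\le8n\exp\Big(\frac k\kappa\Big(\frac{\ln2}{10^4}-\frac1{5608}\Big)\Big)\le8n\,e^{-k/(10^4\kappa)} .
$$
Adding (8) proves part (b). ∎

## B Appendix: Proof of Theorem 2

We first take $d=1$. Put $L=\ln(n/\delta)$ and $M=\lceil4n/(\kappa L)\rceil$. The hypotheses imply $M\le5n/(\kappa L)$ and
$$
M\ge4\sqrt n,\qquad\frac n{\kappa M}\le\frac L4,\qquad\frac nM\ge128k,\qquad n\ge640^2. \tag{9}
$$

Divide $[0,4M]$ into $M$ blocks of length $4$. Each block consists of a *middle* of length $2$ and two *flanks* of length $1$. Let the density be proportional to $1$ on the middles and to $\kappa$ on the flanks. This distribution belongs to $\mathcal P_1(\kappa)$, and each middle has probability $\beta=1/((\kappa+1)M)$.

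Suppose a middle is empty and each of its flanks contains more than $k$ points. Every sample point is then closer to all points in the flank on its own side than to any point across that middle. No edge of $G_k$ crosses the middle, so $G_k$ is disconnected.

Let $W$ be the number of empty middles. Using $1-\beta\ge e^{-\beta/(1-\beta)}\ge e^{-1/(\kappa M)}$ and (9),
$$
E[W]=M(1-\beta)^n\ge Me^{-L/4}\ge4\sqrt n\,(\delta/n)^{1/4}\ge4\delta .
$$
We use the variance bound for empty cells, as in Lyu (2025). Two emptiness indicators have covariance $(1-2\beta)^n-(1-\beta)^{2n}\le0$, so $\operatorname{Var}W\le E[W]$. By the Cauchy–Schwarz inequality,
$$
P(W\ge1)\ge\frac{E[W]^2}{E[W^2]}\ge\frac{E[W]}{1+E[W]}\ge\frac{4\delta}{1+4\delta}\ge2\delta .
$$

Let $N$ be the number of points in flanks. The flanks have total probability at least $1/2$, so Hoeffding's inequality and (9) give
$$
P(N<n/4)\le e^{-n/8}\le e^{-\sqrt n}\le e^{-L}\le\delta/2 .
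$$
Thus $W\ge1$ and $N\ge n/4$ hold together with probability at least $3\delta/2$.

Condition on counts in the middles for which this event holds, and select the first empty middle. The count in each of its flanks is binomial with mean $N/(2M)\ge16k$. By the Chernoff bound, each count is at most $k$ with probability at most $e^{-2}$. Therefore
$$
P(G_k\text{ is disconnected})\ge\tfrac32\,\delta\,(1-2e^{-2})>\delta .
$$

For $d>1$, replace each $X_i$ by $(X_i,\eta\xi_i)$, where the $\xi_i$ are independent and uniform on $[0,1]^{d-1}$. For each $\eta>0$, the resulting density is supported on a box and varies by a factor of at most $\kappa$. It therefore belongs to $\mathcal P_d(\kappa)$.

The one-dimensional pairwise distances are almost surely distinct. So, almost surely, the new graph equals the one-dimensional graph for all sufficiently small $\eta$. By bounded convergence, its probability of being disconnected exceeds $\delta$ for some $\eta>0$. ∎
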